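\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{An elementary proof of the non-convex equivalence theorem for maximum hands-off control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A maximum hands-off control steers a linear system to the origin with the smallest $L^0$ norm.
Ikeda proved that a wide class of non-convex penalties has exactly these controls as minimizers.
That proof rests on a form of Lyapunov's convexity theorem and on an earlier existence theorem for $L^0$ optimal controls.
This paper proves the full statement without either of them, and without extreme points, weak topologies, or the maximum principle.
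Among the $L^1$ optimal controls, we take one that minimizes a linear functional with the weight $1/(1+t)$.
A single least-squares variation shows that it takes only the values $0$ and $\pm1$, and the theorem then follows from two pointwise inequalities.
The selection is illustrated with the double integrator.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parsity} is measured by the size of a support, which is hard to minimize directly.
It is therefore usual to substitute the $\ell^1$ norm, or a non-convex penalty such as the smoothly clipped absolute deviation (SCAD)~\cite{FanLi01} or the minimax concave penalty (MCP)~\cite{Zha10}, and to ask whether the minimizers remain the same.

In continuous-time control, the sparsest feasible input is known as the \emph{maximum hands-off control}~\cite{NagQueNes16}; see~\cite[Section~7]{Bal26} for a recent survey.
The study~\cite{NagQueNes16} shows that the $L^1$ substitute is exact under a normality condition.
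The study~\cite{IkeNag15} drops this condition for single-input systems.
It proves that the $L^p$ substitute with $0<p<1$ is exact, using Neustadt's existence theorem~\cite{Neu63} and the maximum principle.
It also identifies the maximum hands-off controls with the $L^1$ optimal controls that are \emph{bang-off-bang}, i.e., that take only the values $0$ and $\pm1$, and it cites Grimmell~\cite{Gri67} for the existence of the latter.
General linear systems are treated in~\cite{IkeKas19}.
Ikeda~\cite[Theorem~2]{Ike24} then established exactness for a whole class of penalties, which contains the $L^p$ penalty, the SCAD, and the MCP.
The proof imports two substantial results: the existence and bang-off-bang property of $L^0$ optimal controls~\cite[Theorem~3]{IkeKas19}, and a form of Lyapunov's convexity theorem~\cite[Theorem~8.2]{HerLas}.
The later study~\cite{IkeNag25} considers an infinite-dimensional problem with a free endpoint and continuous penalties.
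It obtains one inclusion between the solution sets from the maximum principle, provided that the non-convex problem has a solution.

The contribution of this paper is a short and self-contained proof of~\cite[Theorem~2]{Ike24} under its original assumptions.
The only real difficulty is to find one $L^1$ optimal control that is bang-off-bang.
We show that breaking ties among the $L^1$ optimal controls by one fixed linear functional, the same for every system, produces such a control.
The tools are the completeness of $L^2$, projection onto a finite-dimensional subspace, and the fact that a nonzero entire function has finitely many zeros in a bounded interval.

Several ideas are borrowed.
The comparison with the $L^1$ norm is the argument of~\cite{NagQueNes16,IkeNag15}, applied here to the non-convex cost as well.
Perturbing a function where it is not extreme, while keeping finitely many integrals fixed, comes from Lindenstrauss's proof of Lyapunov's theorem~\cite{Lin66}; see also~\cite{Art80}.
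Obtaining a two-valued function by extremizing one additional moment is classical for Chebyshev systems in Markov's moment problem~\cite[Chapter~VII]{KreNud77}.
Our variation is an analogue of Dikin's affine-scaling direction in linear programming~\cite{VanLag90}.
What this paper adds is the system-independent selection rule and the resulting proof.

Section~\ref{sec:formulation} recalls the two control problems.
Section~\ref{sec:analysis} contains the proof, Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} gives closing remarks.

\subsection*{Notations}

All integrals are over $[0,T]$ with respect to the Lebesgue measure $\mu$, and functions that agree almost everywhere are identified.
For a measurable $u=[u_1,\dots,u_m]^\top$ on $[0,T]$, we write
\[
	\|u\|_{L^0} \triangleq \sum_{j=1}^{m}\mu(\{t: u_j(t)\neq0\}),\quad
	\|u\|_{L^1} \triangleq \sum_{j=1}^{m}\int |u_j|\,dt.
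\]
The Hilbert space of square-integrable functions on $[0,T]$, scalar or vector valued, is written $L^2$.
We put $\sgn 0=0$.

\section{Setting of Problems}\label{sec:formulation}

\subsection{Maximum Hands-off Control}

Let $A\in\mathbb{R}^{n\times n}$, $B=[b_1,\dots,b_m]\in\mathbb{R}^{n\times m}$, $x_0\in\mathbb{R}^n$, and $T>0$ be arbitrary.
A measurable input $u:[0,T]\to[-1,1]^m$ is \emph{feasible} if it drives the system $\dot{x}=Ax+Bu$ from $x(0)=x_0$ to $x(T)=0$, that is, if
\begin{equation}\label{eq:feasible}
	\sum_{j=1}^{m}\int e^{-At}b_j\,u_j(t)\,dt=-x_0 .
\end{equation}
The feasible inputs form the set $\mathcal{U}$.
An input is \emph{bang-off-bang} if $u(t)\in\{0,\pm1\}^m$ for almost all $t$.

\begin{problem}[maximum hands-off control]\label{prob:L0}
Minimize $\|u\|_{L^0}$ over $u\in\mathcal{U}$.
\end{problem}

\subsection{Non-Convex Optimal Control Problems}

The penalties of~\cite{Ike24} are described by a function $\phi:\mathbb{R}^m\to\mathbb{R}$.

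\begin{assumption}[\cite{Ike24}]\label{ass:phi}
There are functions $\phi_1,\dots,\phi_m:\mathbb{R}\to\mathbb{R}$ such that, for all $i$ and $j$,
\begin{enumerate}
\item[(A1)] $\phi(a)=\phi_1(a_1)+\dots+\phi_m(a_m)$ for $a\in\mathbb{R}^m$;
\item[(A2)] $\phi_j(-s)=\phi_j(s)$ for $s\in[0,1]$;
\item[(A3)] $\phi_j(0)=0$, $\phi_j(1)<1$, and $\phi_j(s)<\phi_j(1)|s|$ whenever $0<|s|<1$;
\item[(A4)] $\phi_i(1)=\phi_j(1)$.
\end{enumerate}
\end{assumption}

\begin{problem}[non-convex optimal control]\label{prob:nonconvex}
Minimize
\[
	J(u)\triangleq\|u\|_{L^1}-\int\phi(u(t))\,dt
\]
over $u\in\mathcal{U}$.
\end{problem}

As in~\cite{Ike24}, it is understood that the integral in $J$ is defined for every $u\in\mathcal{U}$.
No continuity of $\phi$ is required.

\section{Analysis}\label{sec:analysis}

\subsection{Selection of a Bang-off-bang Control}

Let $\mathcal{K}$ be the set of minimizers of $\|u\|_{L^1}$ over $\mathcal{U}$.
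We break ties in $\mathcal{K}$ as follows.

\begin{problem}[selection]\label{prob:select}
Minimize
\[
	M(u)\triangleq\sum_{j=1}^{m}\int\frac{u_j(t)}{1+t}\,dt
\]
over $u\in\mathcal{K}$.
\end{problem}

Both minimizations are convex, so their solvability is covered by the following textbook fact.
Its short proof is recalled in the Appendix.

\begin{lemma}\label{lem:min}
Let $C$ be a nonempty, bounded, closed, convex subset of a Hilbert space, and let $f:C\to\mathbb{R}$ be continuous, convex, and bounded below.
Then the set of minimizers of $f$ is again nonempty, bounded, closed, and convex.
\end{lemma}

\begin{theorem}[bang-off-bang selection]\label{thm:select}
If $\mathcal{U}\neq\emptyset$, then Problem~\ref{prob:select} has a solution, and every solution is bang-off-bang.
\end{theorem}
\begin{IEEEproof}
The set $\mathcal{U}$ is bounded, closed, and convex in $L^2$.
On it, $\|\cdot\|_{L^1}$ and $M$ are continuous, convex, and bounded.
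Two applications of Lemma~\ref{lem:min} show that a solution exists.

Let $u$ be any solution, fix $j$, and put
\[
	g(t)\triangleq e^{-At}b_j,\quad
	\sigma\triangleq\sgn u_j,\quad
	w\triangleq|u_j|\,(1-|u_j|)\geq0 .
\]
We have to show that $w=0$ almost everywhere.
In $L^2$, project $\sqrt{w}/(1+t)$ orthogonally onto the span of $\sqrt{w}\,g_1,\dots,\sqrt{w}\,g_n,\sqrt{w}\,\sigma$.
This gives $p\in\mathbb{R}^n$ and $q\in\mathbb{R}$ such that the bounded function
\begin{equation}\label{eq:residual}
	r(t)\triangleq\frac{1}{1+t}-p^\top g(t)-q\,\sigma(t)
\end{equation}
satisfies
\begin{equation}\label{eq:normal}
	\int w r g\,dt=0,\qquad \int w r\sigma\,dt=0 .
\end{equation}

Choose $\varepsilon>0$ with $\varepsilon|r|\leq1$ on $[0,T]$, and let $v$ be $u$ with its $j$th component replaced by
\[
	v_j\triangleq u_j-\varepsilon w r .
\]
Since $|\varepsilon wr|\leq w\leq\min\{1-|u_j|,\,|u_j|\}$, we have
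\[
	|v_j|\leq1,\qquad |v_j|=\sigma v_j=|u_j|-\varepsilon w r\sigma .
\]
By~\eqref{eq:normal}, the input $v$ therefore satisfies~\eqref{eq:feasible} and has the same $L^1$ norm as $u$, so $v\in\mathcal{K}$.
The optimality of $u$, together with \eqref{eq:residual} and~\eqref{eq:normal}, yields
\[
	0\leq M(v)-M(u)=-\varepsilon\int\frac{wr}{1+t}\,dt=-\varepsilon\int w r^2\,dt .
\]
Thus $wr^2=0$ almost everywhere.

Every zero of $r$ is a zero of one of the three functions
\[
	t\mapsto 1-(1+t)\left(p^\top e^{-At}b_j+qs\right),\qquad s\in\{0,\pm1\}.
\]
Each of them is entire and equals $1$ at $t=-1$, so it has finitely many zeros in $[0,T]$.
Hence $w=0$ almost everywhere.
\end{IEEEproof}

\subsection{Sparsity of the Non-convex Optimal Controls}

The next statement is~\cite[Theorem~2]{Ike24}, supplemented by a description of the common solution set.

\begin{theorem}[existence and equivalence]\label{thm:main}
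Let Assumption~\ref{ass:phi} hold and let $\mathcal{U}\neq\emptyset$.
Then the solution sets $\mathcal{U}_1^\ast$ of Problem~\ref{prob:L0} and $\mathcal{U}_2^\ast$ of Problem~\ref{prob:nonconvex} satisfy
\[
	\mathcal{U}_1^\ast=\mathcal{U}_2^\ast
	=\{u\in\mathcal{K}: u\text{ is bang-off-bang}\}\neq\emptyset .
\]
\end{theorem}
\begin{IEEEproof}
By (A3) and (A4), $c\triangleq1-\phi_j(1)$ is positive and independent of $j$.
For $u\in\mathcal{U}$, the definitions and (A1) give
\begin{align*}
	\|u\|_{L^0}-\|u\|_{L^1}
	&=\sum_{j=1}^{m}\int\bigl(\lvert\sgn u_j\rvert-|u_j|\bigr)\,dt,\\
	J(u)-c\|u\|_{L^1}
	&=\sum_{j=1}^{m}\int\bigl(\phi_j(1)|u_j|-\phi_j(u_j)\bigr)\,dt .
\end{align*}
Each integrand is zero where $u_j(t)\in\{0,\pm1\}$ and positive elsewhere; in the second line this follows from (A2) and (A3).
Let $F$ be either $\|\cdot\|_{L^0}$ or $J/c$.
Then
\[
	F(u)\geq\|u\|_{L^1}\geq\min_{v\in\mathcal{U}}\|v\|_{L^1},
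\]
with equality throughout if and only if $u$ is bang-off-bang and lies in $\mathcal{K}$.
Such inputs exist by Theorem~\ref{thm:select}, so they are exactly the minimizers of $F$.
\end{IEEEproof}

The proof of the main theorem is now complete; the remarks below are not needed for it.

\begin{rmk}
The comparison in the last proof already shortens the argument of~\cite{Ike24}, because it makes~\cite[Theorem~3]{IkeKas19} unnecessary.
One could then obtain a bang-off-bang element of $\mathcal{K}$ from Lyapunov's theorem, or by repeating its proof in~\cite{Lin66}.
That route needs weak-$*$ compactness and the Krein--Milman theorem to supply an extreme point, followed by a perturbation argument.
In Theorem~\ref{thm:select}, an ordinary convex minimizer replaces the extreme point, and only the perturbation remains.
This is possible because $e^{-At}$ is analytic, which is automatic in the setting of~\cite{Ike24}.
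No claim is made for systems with merely measurable time-varying coefficients.
\end{rmk}

\begin{rmk}
The method also recovers~\cite[Theorem~1]{Ike24}, which says that the solutions of Problem~\ref{prob:nonconvex} are bang-off-bang under (A1)--(A3) alone.
Define $\mathcal{K}$ by the weighted norm $\sum_j(1-\phi_j(1))\|u_j\|_{L^1}$.
The variation above preserves every $\|u_j\|_{L^1}$, so Theorem~\ref{thm:select} remains true.
The cost $J$ dominates the weighted norm, with equality exactly at the bang-off-bang inputs.
Hence the minimizers of $J$ exist and are the bang-off-bang elements of this $\mathcal{K}$.
\end{rmk}

\begin{rmk}
Problem~\ref{prob:select} has only one solution.
Indeed, if $u$ and $v$ are solutions, then so is $u+(v-u)/3$.
All three are integer valued by Theorem~\ref{thm:select}, and $|v_j-u_j|\leq2$ forces $u=v$.
Thus two successive convex problems always single out a maximum hands-off control, with no normality or controllability condition.
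\end{rmk}

\section{Example}\label{sec:example}

We carry out the selection for the double integrator used in~\cite{IkeNag15,Ike24}, namely $\dot{x}_1=x_2$, $\dot{x}_2=u$ with $x_0=[1,-1]^\top$ and $T=5$.
The constraint~\eqref{eq:feasible} reads
\begin{equation}\label{eq:moments}
	\int u(t)\,dt=1,\qquad\int t\,u(t)\,dt=1 .
\end{equation}
Therefore $\|u\|_{L^1}\geq1$ on $\mathcal{U}$, with equality exactly when $u\geq0$.
The input equal to $1/2$ on $[0,2]$ and $0$ elsewhere is feasible and nonnegative.
So $\mathcal{K}$ consists of the nonnegative feasible inputs, and not all of them are bang-off-bang.

Let $u^\ast\in\mathcal{K}$ be equal to $1$ on $[1/2,3/2]$ and $0$ elsewhere, and put
\[
	\rho(t)\triangleq\frac{1}{1+t}-\frac{12-4t}{15}=\frac{(2t-1)(2t-3)}{15(1+t)} .
\]
For $u\in\mathcal{K}$, \eqref{eq:moments} gives $M(u)-M(u^\ast)=\int\rho\,(u-u^\ast)\,dt$.
On $(1/2,3/2)$ we have $\rho<0$ and $u\leq u^\ast$, while outside $[1/2,3/2]$ we have $\rho>0$ and $u\geq u^\ast$.
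The integral is thus positive unless $u=u^\ast$, and Problem~\ref{prob:select} selects $u^\ast$.
This is the maximum hands-off control exhibited in~\cite{IkeNag15}.
By Theorem~\ref{thm:main}, it solves Problem~\ref{prob:nonconvex} for every $\phi$ satisfying Assumption~\ref{ass:phi}.

\section{Conclusion}\label{sec:conclusion}

This paper has given an elementary proof that the non-convex problems of~\cite{Ike24} are solvable and have precisely the maximum hands-off controls as their solutions.
After normalization, both costs lie above the $L^1$ norm and touch it exactly at the bang-off-bang inputs.
One linear tie-breaking rule and one least-squares variation show that such an input attains the $L^1$ minimum.
The behavior of this rule under time discretization has not been studied here.

\appendix[Proof of Lemma~\ref{lem:min}]

The sets $C_k\triangleq\{z\in C: f(z)\leq\inf_C f+1/k\}$, $k=1,2,\dots$, are nonempty, convex, and decreasing.
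Hence $d_k\triangleq\inf_{z\in C_k}\|z\|^2$ is nondecreasing and bounded, and so it converges.
Pick $z_k\in C_k$ with $\|z_k\|^2\leq d_k+1/k$.
For $l\geq k$, the midpoint of $z_k$ and $z_l$ lies in $C_k$, and the parallelogram law gives
\begin{align*}
	\|z_k-z_l\|^2
	&=2\|z_k\|^2+2\|z_l\|^2-4\left\|\tfrac12(z_k+z_l)\right\|^2\\
	&\leq2(d_l-d_k)+4/k .
\end{align*}
Thus $(z_k)$ is a Cauchy sequence.
Its limit lies in $C$ and minimizes $f$ by continuity.
The set of minimizers is a sublevel set of $f$ in $C$, so it is bounded, closed, and convex.

\end{document}
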